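# A SHARP DIMENSION THRESHOLD FOR THE CLARKE CONSISTENCY OF CHEN–MANGASARIAN SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen showed that, when $x$ is held fixed, the Jacobian of the Chen–Mangasarian smoothing of $\min(x,Mx+q)$ tends to an element of the Clarke Jacobian. An algorithm moves $x$ together with the smoothing parameter, and for such limits the inclusion can fail. We study when it is restored, without any constraint qualification, by scaling the parameter of each component. Consider maps on $R^n$, $n\ge2$, that depend smoothly on finitely many unnested minima of pairs of $C^2$ functions. Scaling by the Euclidean norms of the gradients that define the kinks gives the inclusion for all these maps if and only if the smoothing density is a marginal of a rotation invariant distribution on $R^{n-1}$. This is one dimension less than a convolution requires. Thus the uniform density works exactly for $n\le4$, and the densities that work for every $n$ are the Gaussian scale mixtures. If $n\ge3$ and the density has finite moments of all orders below two, no continuous scaling rule other than an ellipsoidal norm works. If the density is continuous and positive near zero, every failing rule produces a penalty function whose smoothed local minimizers converge to a point that is not Clarke stationary.

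**Key words.** Smoothing function; Clarke Jacobian; gradient consistency; complementarity problem; positive definite function

**AMS subject classifications.** 49J52, 65K10, 90C33, 42A82

## 1. Introduction

Chen and Mangasarian [4] introduced a family of smooth approximations of the "min" function that has become standard for complementarity problems. Let $\rho$ be a piecewise continuous, even probability density with $\kappa:=\int|s|\rho(s)\,ds<\infty$, and let $\xi$ be a random variable with density $\rho$. The approximation of $\min(a,b)$ is

$$\tfrac12\big(a+b-\psi(a-b,\mu)\big),\qquad \psi(t,\mu):=E|t-\mu\xi|. \tag{1.1}$$

Common choices are the uniform, the logistic and the Chen–Harker–Kanzow–Smale (CHKS) densities.

Let $\tilde H$ be the resulting smoothing of $H(x)=\min(x,Mx+q)$. Chen, Qi and Sun [6] proved that $\lim_{\mu\downarrow0}D_x\tilde H(x,\mu)$ lies in the product of the generalized gradients of the components of $H$. Zhang and Chen [16, Lemma 3.6 and Remark 3.2] noticed that it lies in the smaller Clarke Jacobian $\partial H(x)$, whatever the linear dependencies among the rows of $I-M$. However, the convergence theorem for their smoothing projected gradient (SPG) method involves limits along moving points, that is, sets of the form

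$$G_{\tilde H}(x):=\{\lim D_x\tilde H(x^\nu,\mu_\nu)\ :\ x^\nu\to x,\ \mu_\nu\downarrow0\}.$$

The inclusion $G_{\tilde H}(x)\subseteq\partial H(x)$ can fail for a simple reason: two rows of $I-M$ may describe the same kink with different lengths (Example 5.1). This suggests giving each row its own multiple of $\mu$.

*For which densities and which row scalings does the lemma of Zhang and Chen hold along moving points?*

We answer this question for maps of the form

$$H(x)=\Psi\big(x,|g_1(x)|,\dots,|g_m(x)|\big), \tag{1.2}$$

where $\Psi:R^{n+m}\to R^l$ is $C^1$ and each $g_i:R^n\to R$ is $C^2$. These include $\min(x,Mx+q)$ and the penalty function

$$f(x)=c(x)+\|\min(p(x),q(x))\|^2, \tag{1.3}$$

proposed in [16, Section 5] for mathematical programs with equilibrium constraints. The penalty parameter is absorbed in $p$ and $q$.

With Euclidean scaling, the inclusion holds for all maps (1.2) on $R^n$, $n\ge 2$, exactly when $\rho$ is a marginal of a rotation invariant law on $R^{n-1}$ (Theorem 3.4). The logistic and CHKS densities therefore work in every dimension. The uniform density, used in the experiments of [16], works in $R^4$ and fails in $R^5$. For $n\ge3$, and under a moment condition that all three densities satisfy, Euclidean scaling is the only continuous rule that can work, up to a linear change of variables (Theorem 3.6).

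For scalar functions the inclusion is known as gradient consistency [5]. Burke, Hoheisel and Kanzow [3] proved it for compositions under rank or regularity hypotheses that make Clarke's chain rule exact. Burke, Chen and Sun [2] treated expectations of nonregular composite max functions and obtained Clarke subgradients as limits at a fixed point. Jordan et al. [10] showed that smoothing with the uniform density preserves Goldstein stationarity for ReLU networks in which each gate has its own bias variable. Without such hypotheses, Schechtman [14] showed that the limits for a definable, uniformly Lipschitz family form a conservative field, which may be larger than the Clarke subdifferential. Our results give the Clarke inclusion at every point with no rank, sign or regularity hypothesis, under a condition that is also necessary.

Several ingredients are classical. Convolution in $R^n$ is gradient consistent [9], and that idea handles marginals of laws on $R^n$. Generic directions select elements of the Clarke Jacobian; see, for instance, [12, 16]. The classes of densities we use are Schoenberg's [15], and the moment argument in Theorem 3.6 comes from the theory of multidimensional versions of a distribution [8, 13]. The new steps are that consistency forces such a version to exist on every hyperplane (Lemma 3.3) and that, for Euclidean scaling, this is already sufficient (Lemmas 3.1 and 3.2).

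Section 2 reduces the question to one about sign vectors, and Section 3 proves the classification. Section 4 draws the consequences for stationary points and the SPG method. Section 5 gives explicit examples.

We write $\|\cdot\|$ for the Euclidean norm, $a\cdot x$ for the inner product, $e_i$ for the coordinate vectors and "co" for the convex hull. We set $\operatorname{sign}0=0$. Generalized gradients and Jacobians are those of Clarke [7].

## 2. Smoothed Jacobians and sign vectors

Define

$$F(t):=E\operatorname{sign}(t+\xi)=\int_{-t}^t\rho(s)\,ds .$$

The function $F$ is odd, continuous and nondecreasing, with $F(\pm\infty)=\pm1$. The function $\psi$ is $C^1$ for $\mu>0$, and

$$\partial_t\psi(t,\mu)=F(t/\mu),\qquad|\partial_\mu\psi(t,\mu)|\le\kappa,\qquad\big|\psi(t,\mu)-|t|\big|\le\kappa\mu. \tag{2.1}$$

We smooth (1.2) by

$$\tilde H(x,\mu)=\Psi\big(x,\psi(g_1(x),\mu c_1),\dots,\psi(g_m(x),\mu c_m)\big). \tag{2.2}$$

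**Definition 2.1.** *The smoothing (2.2) is consistent if $G_{\tilde H}(x)\subseteq\partial H(x)$ for all $x$.*

*(i) The normalized smoothing uses $c_i=\|\nabla g_i\|$ if $g_i$ is affine, and $c_i=(\|\nabla g_i(x)\|^2+\mu^2)^{1/2}$ otherwise.*

*(ii) A scaling rule is a continuous function $w:R^n\setminus\{0\}\to(0,\infty)$, extended by $w(0)=0$. The pair $(\rho,w)$ is consistent on $R^n$ if the choice $c_i=w(\nabla g_i)$ is consistent for every map (1.2) with affine $g_1,\dots,g_m$.*

Since $\psi(t,0)=|t|$, a constant $g_i$ is left unchanged. The usual smoothing corresponds to $w\equiv1$ on $R^n\setminus\{0\}$.

Fix $\bar x$ and let $\mathcal I=\{i:g_i(\bar x)=0,\ \nabla g_i(\bar x)\ne0\}$. For $s\in R^{\mathcal I}$ put

$$J(s)=D_x\Psi+\sum_{i\notin\mathcal I}\operatorname{sign}(g_i(\bar x))\,\Psi_i\nabla g_i(\bar x)^T+\sum_{i\in\mathcal I}s_i\,\Psi_i\nabla g_i(\bar x)^T .$$

Here $\Psi_i$ is the partial derivative of $\Psi$ in the argument $|g_i|$, and all derivatives of $\Psi$ are taken at the point corresponding to $\bar x$. Let $\Sigma$ be the set of $s\in\{-1,1\}^{\mathcal I}$ for which $\bar x$ lies in the closure of

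$$O_s=\{x:s_ig_i(x)>0\text{ for all }i\in\mathcal I\}.$$

**Lemma 2.2.** *(i) $J(s)\in\partial H(\bar x)$ for every $s\in\operatorname{co}\Sigma$.*

*(ii) For the smoothings of Definition 2.1, every element of $G_{\tilde H}(\bar x)$ has the form $J(s)$ with*

$$s_i=F(t_i),\qquad t_i=\lim_{\nu\to\infty}\frac{g_i(x^\nu)}{\mu_\nu c_i^\nu}\in[-\infty,\infty],\qquad i\in\mathcal I,$$

*where $x^\nu\to\bar x$, $\mu_\nu\downarrow0$, and $c_i^\nu$ is the value of $c_i$ at $(x^\nu,\mu_\nu)$.*

*Proof.* (i) The boundary of each open set $\{g_j\ne0\}$ is closed and nowhere dense. Hence, for $s\in\Sigma$, we can approach $\bar x$ through points of $O_s$ near which every $g_j$ is either nonzero or identically zero. The map $H$ is differentiable at these points. Its Jacobians there tend to $J(s)$, because the terms with $\nabla g_j(\bar x)=0$ vanish in the limit. Since $J$ is affine and $\partial H(\bar x)$ is convex, (i) follows.

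(ii) Differentiate (2.2) and pass to a subsequence on which the limits $t_i$ exist. When $c_i$ depends on $x$, we have $\|\nabla_xc_i\|\le\|\nabla^2g_i(x)\|$. By (2.1), the terms containing $\nabla_xc_i$ are therefore $O(\mu_\nu)$. The remaining terms tend to $J(s)$. □

For nonzero vectors $a_1,\dots,a_m$, let $\Sigma(a_1,\dots,a_m)$ be the set of vectors $(\operatorname{sign}(a_i\cdot\theta))_{i\le m}$, where $\theta$ ranges over the vectors orthogonal to none of the $a_i$.

**Lemma 2.3.** *The pair $(\rho,w)$ is consistent on $R^n$ if and only if every finite family of nonzero vectors $a_1,\dots,a_m\in R^n$ satisfies*

$$\Big(F\big(a_i\cdot u/w(a_i)\big)\Big)_{i\le m}\in\operatorname{co}\Sigma(a_1,\dots,a_m)\quad\text{for all }u\in R^n. \tag{2.3}$$

*Proof.* Let the $g_i$ be affine with gradients $a_i$. For $i\in\mathcal I$, the quotient in Lemma 2.2(ii) is $a_i\cdot u^\nu/w(a_i)$, where $u^\nu=(x^\nu-\bar x)/\mu_\nu$. Thus (2.3) for the family $(a_i)_{i\in\mathcal I}$ gives $s\in\operatorname{co}\Sigma$ in the limit, and Lemma 2.2(i) applies.

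Conversely, let $A$ have rows $a_i^T$ and let $H(x)=|Ax|$ componentwise. Then

$$\partial H(0)=\{\operatorname{diag}(s)A:s\in\operatorname{co}\Sigma(a_1,\dots,a_m)\}.$$

For every $\mu$, we have $D_x\tilde H(\mu u,\mu)=\operatorname{diag}(s)A$, with $s$ the vector in (2.3). No row of $A$ is zero, so consistency implies (2.3). □

Condition (2.3) asks for a random direction $\theta$ with $E\operatorname{sign}(a_i\cdot\theta)=F(a_i\cdot u/w(a_i))$. For $u=0$ a pair of opposite directions suffices, and this is the argument of [16, Lemma 3.6(ii)].

## 3. Classification of consistent smoothing functions

### 3.1. Spherical densities

Let $\mathcal S_k$ be the set of even, nonnegative, integrable functions $h$ on $R$ such that $\hat h(\|\cdot\|)$ is positive definite on $R^k$, where $\hat h$ is the Fourier transform. By Bochner's theorem, a density $\rho$ belongs to $\mathcal S_k$ if and only if there is a random vector $Z$ in $R^k$ such that $a\cdot Z$ has density $\rho$ for every unit vector $a$. Such a $Z$ is invariant in law under orthogonal maps.

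We use the following standard facts; see [15].

(S1) $\mathcal S_{k+1}\subseteq\mathcal S_k$, and $\mathcal S_1$ contains every even density. An integrable nonnegative mixture of members of $\mathcal S_k$ belongs to $\mathcal S_k$.

(S2) For $k\ge2$, a coordinate of a uniform point on the unit sphere of $R^k$ has density
$$b_k(t)=C_k(1-t^2)_+^{(k-3)/2},$$
where $y_+^\gamma$ means $0$ for $y\le0$. The densities in $\mathcal S_k$ are exactly the mixtures of the dilates $r^{-1}b_k(\cdot/r)$, $r>0$.

(S3) A density belongs to every $\mathcal S_k$ if and only if it is a Gaussian scale mixture, that is, a mixture of centered normal densities.

The next lemma is what saves one dimension.

**Lemma 3.1.** *Let $\rho\in\mathcal S_k$ and $r>0$. Then*

$$\rho_r(s):=\frac{r}{(1+s^2)^{3/2}}\ \rho\Big(\frac{rs}{\sqrt{1+s^2}}\Big)$$

*belongs to $\mathcal S_k$.*

*Proof.* The function $\rho_r$ is even and nonnegative, and a change of variables gives

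$$\int_{-s}^s\rho_r(t)\,dt=F\Big(\frac{rs}{\sqrt{1+s^2}}\Big),\qquad\int_R\rho_r(t)\,dt=F(r)\le1. \tag{3.1}$$

This settles $k=1$. Let $k\ge2$. The map $\rho\mapsto\rho_r$ is linear, and dilating $\rho$ only changes $r$. By (S1) and (S2), it suffices to treat $\rho=b_k$, for which

$$\rho_r(s)=C_kr\,(1+s^2)^{-k/2}\big(1+(1-r^2)s^2\big)_+^{(k-3)/2}.$$

Suppose that $r>1$, and put $L=(r^2-1)^{-1}$. For $s^2<L$,

$$(1+s^2)^{-k/2}=(1+L)^{-k/2}\Big(1-\frac{L-s^2}{1+L}\Big)^{-k/2}$$

is a convergent power series in $L-s^2$ with positive coefficients. Hence

$$\rho_r(s)=\sum_{j\ge0}\beta_j\,(L-s^2)_+^{(k+2j-3)/2},\qquad\beta_j>0 .$$

The $j$th term is a multiple of a dilate of $b_{k+2j}\in\mathcal S_{k+2j}\subseteq\mathcal S_k$. Thus $\rho_r\in\mathcal S_k$.

Suppose that $r\le1$, and put $y=(1+s^2)^{-1}$. Then $\rho_r$ is a positive multiple of

$$y^{3/2}(1-r^2+r^2y)^{(k-3)/2}=y\,(1-r^2+r^2y)^{(k-2)/2}\big(1+(1-r^2)s^2\big)^{-1/2}.$$

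Expand the left side by the binomial theorem if $k$ is odd, and the right side if $k$ is even. We obtain a finite nonnegative combination of products of functions

$$(1+\beta s^2)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-\lambda\beta s^2}e^{-\lambda}\lambda^{\gamma-1}\,d\lambda,\qquad\beta\ge0,\ \gamma>0,$$

and each product has a factor with $\beta=1$. So $\rho_r$ is a mixture of centered Gaussian functions, and it lies in $\mathcal S_k$. □

**Lemma 3.2.** *Let $n\ge2$, $\rho\in\mathcal S_{n-1}$ and $u\in R^n$. There is a random vector $\theta$ in $R^n$ such that, for every unit vector $a$,*

$$P(a\cdot\theta=0)=0\quad\text{and}\quad E\operatorname{sign}(a\cdot\theta)=F(a\cdot u).$$

*In particular, $(\rho,\|\cdot\|)$ is consistent on $R^n$.*

*Proof.* Write $u=re$ with $\|e\|=1$ and $r\ge0$. If $F(r)=0$, take $\theta$ uniform on the unit sphere. Otherwise Lemma 3.1 gives a random vector $Z$ in $e^\perp$ whose projection on each unit vector of $e^\perp$ has density $\rho_r/F(r)$. Let $\theta=e+Z$ with probability $F(r)$, and let $\theta$ be uniform on the unit sphere with the remaining probability.

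For $a=\pm e$ both assertions are clear. Any other unit vector is $a=(se+a')/\sqrt{1+s^2}$, with $s\in R$ and $a'$ a unit vector in $e^\perp$. Then $a\cdot\theta\ne0$ almost surely, and (3.1) gives

$$E\operatorname{sign}(a\cdot\theta)=F(r)\,E\operatorname{sign}(s+a'\cdot Z)=F\Big(\frac{rs}{\sqrt{1+s^2}}\Big)=F(a\cdot u).$$

The last statement follows from Lemma 2.3. □

### 3.2. A necessary condition

We now let $u$ tend to infinity in (2.3).

**Lemma 3.3.** *Let $n\ge2$ and let $(\rho,w)$ be consistent on $R^n$. For every subspace $W$ of dimension $n-1$, there is a random vector $Z$ in $W$ such that $a\cdot Z$ has the law of $w(a)\xi$ for all $a\in W$.*

*Proof.* Write $W=e^\perp$ with $\|e\|=1$. Take finitely many pairs $(a,t)\in(W\setminus\{0\})\times R$. For $r>0$, apply (2.3) with $u=re$ to the family consisting of $e$ and the vectors $a+te/r$. We obtain a random vector $\theta$, almost surely orthogonal to none of them, such that

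$$E\operatorname{sign}(e\cdot\theta)=F\big(r/w(e)\big),\qquad E\operatorname{sign}\big((a+te/r)\cdot\theta\big)=F\big(t/w(a+te/r)\big).$$

The first equality shows that $P(e\cdot\theta>0)\to1$ as $r\to\infty$. On this event let $Z_r$ be the projection of $r\theta/(e\cdot\theta)$ onto $W$, and put $Z_r=0$ otherwise. On the same event, $(a+te/r)\cdot\theta$ has the sign of $t+a\cdot Z_r$. Since $w$ is continuous,

$$E\operatorname{sign}(t+a\cdot Z_r)\to F\big(t/w(a)\big) \tag{3.2}$$

for each of the chosen pairs.

Let $W_0$ be a countable dense subset of $W\setminus\{0\}$. A diagonal argument gives a sequence of random vectors $Z^\nu$ for which (3.2) holds for all $a\in W_0$ and all rational $t$. Thus $a\cdot Z^\nu$ converges in law to $w(a)\xi$ for every $a\in W_0$. As $W_0$ contains a basis of $W$, the sequence is tight. Any limit $Z$ in law has the required property on $W_0$, and hence on $W$ by continuity. □

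### 3.3. Main theorems

**Theorem 3.4.** *For $n\ge2$, the following statements are equivalent.*

*(i) $\rho\in\mathcal S_{n-1}$.*

*(ii) The normalized smoothing of every map (1.2) on $R^n$ is consistent.*

*(iii) The normalized smoothing of $\min(x,Mx+q)$ is consistent for every $q$ and every square matrix $M$, of any order, with $\operatorname{rank}(I-M)\le n$.*

*Proof.* (i)⇒(ii). Take $x^\nu$, $\mu_\nu$, $t_i$ and $s$ as in Lemma 2.2(ii). We must show that $s\in\operatorname{co}\Sigma$. Put $u^\nu=(x^\nu-\bar x)/\mu_\nu$ and $a_i=\nabla g_i(\bar x)/\|\nabla g_i(\bar x)\|$ for $i\in\mathcal I$. Since $c_i^\nu\to\|\nabla g_i(\bar x)\|$,

$$\frac{g_i(x^\nu)}{\mu_\nu c_i^\nu}=a_i\cdot u^\nu+o(1)\|u^\nu\|. \tag{3.3}$$

Suppose first that a subsequence of $u^\nu$ converges to some $u$. Then $t_i=a_i\cdot u$. Let $\theta$ be given by Lemma 3.2. The vector $(\operatorname{sign}(a_i\cdot\theta))_{i\in\mathcal I}$ belongs to $\Sigma$ almost surely, as the points $\bar x+\varepsilon\theta$ show. Its expectation is $s$.

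Otherwise we may assume that $\|u^\nu\|\to\infty$ and $u^\nu/\|u^\nu\|\to e$. By (3.3), $t_i$ can be finite only if $a_i\in e^\perp$. By (i), there is a random vector $Z$ in $e^\perp$ whose projection on each unit vector of $e^\perp$ has density $\rho$. For each value of $Z$, the mean value theorem gives

$$\frac{g_i(x^\nu+\mu_\nu Z)}{\mu_\nu c_i^\nu}\to t_i+a_i\cdot Z,\qquad i\in\mathcal I .$$

Almost surely none of these limits is zero. Since $x^\nu+\mu_\nu Z\to\bar x$, the vector $(\operatorname{sign}(t_i+a_i\cdot Z))_{i\in\mathcal I}$ then belongs to $\Sigma$. Its $i$th component has expectation $F(t_i)$, whether $t_i$ is finite or not. Hence $s\in\operatorname{co}\Sigma$.

(i)⇒(iii). With $A=I-M$, we have

$$\min(x,Mx+q)=x-\tfrac12\big(Ax-q+|Ax-q|\big). \tag{3.4}$$

The row space of $A$ embeds isometrically in $R^n$, and both sides of (2.3) depend only on projections onto that space. So Lemma 3.2 gives (2.3) for every family of nonzero rows of $A$. The first part of the proof of Lemma 2.3 then applies.

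(ii)⇒(i). This follows from Lemma 3.3 with $w=\|\cdot\|$.

(iii)⇒(i). Let $a_1,\dots,a_m\in R^n$ be nonzero. After repeating vectors, we may assume $m\ge n$. Pad them with zeros to form the rows of an $m\times m$ matrix $A$, and take $M=I-A$ and $q=0$. By (3.4) and the second part of the proof of Lemma 2.3, the family satisfies (2.3). Hence $(\rho,\|\cdot\|)$ is consistent on $R^n$, and Lemma 3.3 gives (i). □

Together with (S3), this yields a statement free of the dimension.

**Corollary 3.5.** *The normalized smoothing of $\min(x,Mx+q)$ is consistent for all $M$ and $q$ of all orders if and only if $\rho$ is a Gaussian scale mixture. In that case the normalized smoothing of every map (1.2) is consistent.*

**Remark 3.1.** Suppose that the normalized smoothings of all functions $|a\cdot x|$ on $R^n$ were their convolutions with one probability law. Differentiation would show that every unit projection of that law, at $\mu=1$, has density $\rho$, so that $\rho\in\mathcal S_n$. The densities in $\mathcal S_{n-1}\setminus\mathcal S_n$ therefore give consistent smoothings that are not such convolutions.

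We next show that the scaling is forced. No homogeneity or convexity of $w$ is assumed.

**Theorem 3.6.** *Let $n\ge3$, let $w$ be a scaling rule, and suppose that $E|\xi|^p<\infty$ for all $p\in[1,2)$. Then $(\rho,w)$ is consistent on $R^n$ if and only if $\rho\in\mathcal S_{n-1}$ and $w(a)=\|Ba\|$ for some nonsingular matrix $B$.*

*Proof.* We have $a\cdot u=(Ba)\cdot(B^{-T}u)$ and $\Sigma(a_1,\dots,a_m)=\Sigma(Ba_1,\dots,Ba_m)$. So sufficiency follows from Lemmas 2.3 and 3.2.

Conversely, assume consistency. As $n\ge3$, any two vectors $a,b$ lie in a subspace $W$ of dimension $n-1$. By Lemma 3.3,

$$w(v)^pE|\xi|^p=E|v\cdot Z|^p,\qquad v\in W,\quad1\le p<2.$$

The case $p=1$ shows that $w$ is a norm. The scalar inequality

$$|y+z|^p+|y-z|^p\le2(y^2+z^2)^{p/2}\le2|y|^p+2|z|^p$$

gives, on taking expectations and letting $p\uparrow2$,

$$w(a+b)^2+w(a-b)^2\le2w(a)^2+2w(b)^2 .$$

Replacing $(a,b)$ by $(a+b,a-b)$ gives the reverse inequality. A norm that satisfies the parallelogram law comes from an inner product [11], so $w(a)=\|Ba\|$.

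Finally, let $v_1,\dots,v_{n-1}$ be a basis of $W$ that is orthonormal for this inner product. Every unit projection of $(v_1\cdot Z,\dots,v_{n-1}\cdot Z)$ has density $\rho$. Hence $\rho\in\mathcal S_{n-1}$. □

**Remark 3.2.** No single moment of order below two can replace the moment hypothesis. Let $\rho$ be a symmetric $p$-stable density with $1<p<2$, and let $Z$ have independent coordinates with density $\rho$. Then $a\cdot Z$ has the law of $\|a\|_p\xi$. The choice $\theta=u+Z$ verifies (2.3) for $w=\|\cdot\|_p$ in every dimension.

## 4. Stationary points

We recall the SPG method [16, Algorithm 2.1] for minimizing $f$ on a closed convex set $X$. Its parameters are $\hat\gamma>0$, $0<\gamma_1<\gamma_3$, $0<\sigma_1\le\sigma_2<1$ and $\gamma_2,\sigma\in(0,1)$. Starting from $x^k$, it takes steps $y^+=P_X[y-\alpha\nabla_x\tilde f(y,\mu_k)]$, with $\alpha\le\gamma_3$, that satisfy

$$\tilde f(y^+,\mu_k)\le\tilde f(y,\mu_k)+\sigma_1\nabla_x\tilde f(y,\mu_k)\cdot(y^+-y). \tag{4.1}$$

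Either $\alpha\ge\gamma_1$, or $\alpha\ge\gamma_2\bar\alpha$ for a step $\bar\alpha$ that violates (4.1) with $\sigma_2$ in place of $\sigma_1$. Once $\|y^+-y\|<\hat\gamma\alpha\mu_k$, the method sets $x^{k+1}=y^+$ and chooses $\mu_{k+1}\le\sigma\mu_k$.

Suppose that each $\tilde f(\cdot,\mu)$ is bounded below on $X$ and has a uniformly continuous gradient on its level sets. Then [16, Theorem 2.6] states that, for every accumulation point $x^*$, some $V\in G_{\tilde f}(x^*)$ satisfies $V\cdot(z-x^*)\ge0$ for all $z\in X$. The point is Clarke stationary if such a $V$ exists in $\partial f(x^*)$.

### 4.1. Penalty functions

**Corollary 4.1.** *Let $n\ge2$, let $X\subset R^n$ be compact and convex, and let $f$ be a scalar function of the form (1.2). If $\rho\in\mathcal S_{n-1}$, then every accumulation point of the SPG method with the normalized smoothing is Clarke stationary. This applies to (1.3) with $c\in C^1$ and $p,q\in C^2$.*

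*Proof.* Multiply $f$ and $\tilde f$ by a smooth, compactly supported function equal to one near $X$. The iterates do not change, and the hypotheses of [16, Theorem 2.6] hold. Now apply Theorem 3.4. □

In the other direction, inconsistency produces false local minimizers, which can trap the method.

**Theorem 4.2.** *Let $\rho$ be continuous and positive near $0$, and suppose that $(\rho,w)$ is not consistent on $R^n$. Then there is a function (1.3), with $c,p,q$ affine, whose smoothing $\tilde f$ with the rule $w$ has the following properties.*

*(i) $0\notin\partial f(0)$.*

*(ii) For all small $\mu$, $\tilde f(\cdot,\mu)$ has a local minimizer $x_\mu$ with positive definite Hessian, and $x_\mu\to0$.*

*(iii) Let $X=R^n$ and $\mu_{k+1}=\sigma\mu_k$, with $\sigma$ sufficiently close to $1$ and $\mu_0$ sufficiently small. For a suitable admissible step size rule, the SPG method converges to $0$ from a nonempty open set of starting points.*

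*Proof.* By Lemma 2.3, (2.3) fails for some $a_1,\dots,a_m$ and $u$. After a small change of $u$, we may assume that $a_i\cdot u\ne0$ for all $i$. Write $w_i=w(a_i)$. By separation, there is $\eta\in R^m$ such that

$$h(t):=\sum_{i\le m}\eta_iF(t\,a_i\cdot u/w_i)\quad\text{satisfies}\quad h(1)>K:=\max_{s\in\Sigma(a_1,\dots,a_m)}\eta\cdot s .$$

The function $h$ is locally absolutely continuous, and $h(\infty)\le K$. Hence $h>K$ and $h'<0$ on a subset of $(1,\infty)$ of positive measure. After rescaling $u$, we may thus assume that $h(1)>K$, that $h'(1)<0$, and that $\rho$ is continuous near each $a_i\cdot u/w_i$.

Put $\lambda_i=-\eta_i/(a_i\cdot u)$ for $i\le m$. Append a basis $a_{m+1},\dots,a_{m+n-1}$ of $u^\perp$, with a common coefficient $\lambda_i=\Lambda>0$. Define

$$\Phi_0(z)=b\cdot z+\sum_i\lambda_i\psi(a_i\cdot z,w_i),$$

where $b$ is chosen so that $\nabla\Phi_0(u)=0$. The function $\Phi_0$ is $C^2$ near $u$, and $\frac d{dt}\Phi_0(tu)=b\cdot u-h(t)$. Therefore

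$$b\cdot u=h(1),\qquad u^T\nabla^2\Phi_0(u)u=-h'(1)>0 .$$

The appended terms contribute $2\Lambda\rho(0)\sum_{i>m}a_ia_i^T/w_i$ to the Hessian. This matrix is positive semidefinite, with kernel spanned by $u$. So $\nabla^2\Phi_0(u)$ is positive definite for large $\Lambda$, which we now fix.

Take $c(x)=b\cdot x$, $p_i(x)=-\lambda_i+\frac12a_i\cdot x$ and $q_i(x)=-\lambda_i-\frac12a_i\cdot x$. Then

$$f(x)=f(0)+b\cdot x+\sum_i\lambda_i|a_i\cdot x|+\tfrac14\sum_i(a_i\cdot x)^2 .$$

Every $V\in\partial f(0)$ satisfies $V\cdot u=h(1)-\eta\cdot s$ for some $s\in\operatorname{co}\Sigma(a_1,\dots,a_m)$. Thus $V\cdot u\ge h(1)-K>0$, which proves (i).

Next,

$$\tilde f(\mu z,\mu)=f(0)+\mu\Phi_\mu(z),\qquad\Phi_\mu(z):=\Phi_0(z)+\frac\mu4\sum_i\psi(a_i\cdot z,w_i)^2 .$$

Choose a closed ball $U$ centered at $u$ on which the functions $\Phi_\mu$, for small $\mu$, are $C^2$ and uniformly strongly convex. Choose a smaller concentric open ball $U'$ such that

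$$\sup_{U'}\Phi_\mu<\min_{\partial U}\Phi_\mu\quad\text{for all small }\mu. \tag{4.2}$$

The minimizer $z_\mu$ of $\Phi_\mu$ on $U$ is interior and tends to $u$. This proves (ii) with $x_\mu=\mu z_\mu$.

For (iii), let $\alpha$ be the largest number in $(0,\gamma_1]$ such that (4.1), with $\sigma_2$ in place of $\sigma_1$, holds for all steps in $(0,\alpha]$. If $\alpha<\gamma_1$, there are violating steps arbitrarily close to $\alpha$, so this rule is admissible.

Along each step, $\tilde f(\cdot,\mu)$ does not exceed its value at the start of the step. By (4.2), an inner loop started in $\mu U'$ stays in $\mu U$. If $\alpha<\gamma_1$, the defining inequality is an equality at $\alpha$. Then $\alpha\ge2(1-\sigma_2)/L_\mu$, where $L_\mu$ is a Lipschitz constant of the gradient on $\mu U$. The steps are thus bounded below, and the loop terminates by (4.1).

At termination, $\|\nabla\Phi_\mu(y/\mu)\|<\hat\gamma\mu$ and $\Phi_\mu(y^+/\mu)\le\Phi_\mu(y/\mu)$. Strong convexity gives $y^+/\mu=z_\mu+O(\mu)$, uniformly in the starting point. Fix $\sigma<1$ with $u/\sigma\in U'$. If $\mu_0$ is small, then $x^k\in\mu_kU'$ implies $x^{k+1}\in\mu_{k+1}U'$. Hence $x^k\to0$ for every $x^0\in\mu_0U'$. □

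In this construction the origin violates the complementarity constraints. The theorem concerns the penalty problem at a fixed penalty parameter.

### 4.2. Expected residuals

The random vector of Lemma 3.2 does not depend on the rows, so it can also be used under an expectation. Consider the objective of [16],

$$f(x)=E\|\min(x,M(\omega)x+q(\omega))\|^2,\qquad E\big[\|M(\omega)\|^2+\|q(\omega)\|^2\big]<\infty .$$

Let $\tilde f$ be obtained by applying the normalized smoothing for each $\omega$.

**Proposition 4.3.** *If $n\ge2$ and $\rho\in\mathcal S_{n-1}$, then $G_{\tilde f}(x)\subseteq\partial f(x)$ for every $x\in R^n$.*

*Proof.* We suppress $\omega$. Let $a_i^T$ be the $i$th row of $I-M$, and put

$$g_i=a_i\cdot x-q_i,\qquad H_i=\min(x_i,(Mx+q)_i),\qquad\mathcal I=\{i:g_i=0,\ a_i\ne0\},$$

$$v=E\sum_iH_i\big(2e_i-(1+\operatorname{sign}g_i)a_i\big).$$

By [16, Proposition 3.5], $f$ is locally Lipschitz and its directional derivative may be taken under the expectation. This gives

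$$f'(x;d)=v\cdot d-E\sum_{i\in\mathcal I}x_i|a_i\cdot d| .$$

Let $x^\nu\to x$, $\mu_\nu\downarrow0$ and $u^\nu=(x^\nu-x)/\mu_\nu$. Near $x$, the gradients of the smoothed integrands are bounded by a constant times $(1+\|M\|+\|q\|)^2$. Dominated convergence gives $\nabla_x\tilde f(x^\nu,\mu_\nu)-V^\nu\to0$, where

$$V^\nu=v-E\sum_{i\in\mathcal I}x_iF\big(a_i\cdot u^\nu/\|a_i\|\big)a_i .$$

Take $\theta$ from Lemma 3.2 for $u^\nu$, independent of $\omega$. By Fubini's theorem, for almost every $\theta$ we have $a_i\cdot\theta\ne0$, $i\in\mathcal I$, for almost every $\omega$. At such a $\theta$, the function $f'(x;\cdot)$ is differentiable, with gradient

$$V(\theta)=v-E_\omega\sum_{i\in\mathcal I}x_i\operatorname{sign}(a_i\cdot\theta)\,a_i .$$

Let $f^\circ$ denote Clarke's directional derivative. Since $f'(x;\theta+d)-f'(x;\theta)\le f^\circ(x;d)$ for all $d$, we have $V(\theta)\in\partial f(x)$. The set $\partial f(x)$ is closed and convex, so it contains $V^\nu=E_\theta V(\theta)$ and every limit of these vectors. □

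**Remark 4.1.** On $R^n_+$ neither normalization nor a condition on $\rho$ is needed. There all the kinks are concave, and $|F|\le1$ gives $V^\nu\cdot d\ge f'(x;d)\ge-f^\circ(x;-d)$ for all $d$, so that $V^\nu\in\partial f(x)$. Our negative results therefore do not affect the use of the SPG method in [16] for expected residual minimization over $R^n_+$.

## 5. Examples

### 5.1. Standard densities

Suppose that $\rho\in\mathcal S_k$ is supported in $[-r,r]$. Then $\|Z\|\le r$ almost surely, so $kE\xi^2=E\|Z\|^2\le r^2$. Hence every compactly supported density fails when $n>1+r^2/E\xi^2$. Since $b_j$ has variance $1/j$, it belongs to $\mathcal S_k$ exactly when $k\le j$.

The logistic, Laplace and Student densities are Gaussian scale mixtures [1], and the CHKS density is a dilated Student density with two degrees of freedom. Theorem 3.4 now gives Table 5.1.

**Table 5.1.** *Dimensions in which the normalized smoothing is always consistent.*

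| Density | Formula | Dimensions |
|---|---|---|
| uniform | $1$ on $[-\frac12,\frac12]$ | $n\le4$ |
| Epanechnikov | $\frac34(1-s^2)_+$ | $n\le6$ |
| biweight | $\frac{15}{16}(1-s^2)_+^2$ | $n\le8$ |
| CHKS | $2(s^2+4)^{-3/2}$ | all $n$ |
| logistic | $e^{-s}(1+e^{-s})^{-2}$ | all $n$ |
| normal | $(2\pi)^{-1/2}e^{-s^2/2}$ | all $n$ |

By Theorem 3.6, no other scaling rule extends these ranges. By (S2), the densities that work in $R^4$ are exactly those that agree almost everywhere with a nonincreasing function of $|s|$.

### 5.2. Two explicit failures

**Example 5.1 (no scaling).** Let $I-M$ have rows $(1,0)$ and $(2,0)$, and let $q=0$. The sign vectors are $\pm(1,1)$. With $w\equiv1$, consistency would require $F(t)=F(2t)$ for all $t$. This is impossible, since $F$ is continuous, $F(0)=0$ and $F(\infty)=1$. So the unscaled smoothing of $\min(x,Mx)$ is inconsistent for every density.

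**Example 5.2 (the uniform density in $R^5$).** Let $a_1,\dots,a_8$ be the vectors $\pm4e_i-e_5$, $1\le i\le4$, and let

$$f(x)=\frac{21}{20}x_5+\sum_{j}(a_j\cdot x)_+-\frac12\sum_{j<l}\big((a_j+a_l)\cdot x\big)_+ .$$

Consider a point off the kinks at which $N$ of the numbers $a_j\cdot x$ are positive. At least $N(N-1)/2$ of their pairwise sums are positive, so

$$\frac{\partial f}{\partial x_5}\ge\frac{21}{20}-N+\frac{N(N-1)}2\ge\frac1{20}.$$

Thus $f$ has no Clarke stationary point in $R^5$.

Apply the normalized smoothing with the uniform density on $[-\frac12,\frac12]$, using $t_+=\frac12(t+|t|)$. Put

$$x_\mu=\mu re_5,\qquad r=\frac{59\sqrt{17}}{160}>\frac32 .$$

Each $a_j+a_l$ has norm $6$ or $2$, so its normalized argument at $x_\mu$ is $-r/3$ or $-r$. Both are below $-\frac12$, and the smoothed pair terms vanish near $x_\mu$. Each $a_j$ has normalized argument $-59/160$, where the smoothed plus function has slope $21/160$. Since $\sum_ja_j=-8e_5$,

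$$\nabla_x\tilde f(x_\mu,\mu)=0,\qquad\nabla_x^2\tilde f(x_\mu,\mu)=\frac{\operatorname{diag}(32,32,32,32,8)}{\mu\sqrt{17}} .$$

Hence $x_\mu$ is a strict local minimizer of $\tilde f(\cdot,\mu)$ for every $\mu>0$, and $x_\mu\to0$.

## 6. Final remark

At a fixed point, all Chen–Mangasarian densities give the same limiting Jacobian. Along moving points they differ, and after normalization the difference is governed exactly by Schoenberg's classes, shifted by one dimension. For maps (1.2), normalizing the parameter and using the logistic or CHKS density keeps the closed form of the smoothing and removes the need for a constraint qualification. The results are asymptotic in $\mu$ and do not cover nested minima. We have not classified the non-Euclidean scaling rules for $n=2$, or for densities with an infinite moment of order below two.
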